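\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }

\begin{document}

\begin{center}
{\bf A Short Proof of Consistency and Asymptotic Normality of the MLE for\\
Processes Driven by Infinite Dimensional Mixed Fractional Brownian Motion}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract:} Maximum likelihood estimation from the first $N$ Fourier coefficients of a stochastic parabolic equation was studied by Cialenco et al.\ (2009) for fractional noise and by Prakasa Rao (2021) for mixed fractional noise. This article gives a short proof of the main theorem of the latter paper, on strong consistency and asymptotic normality, for every Hurst index $H>\frac12$, and corrects the constant in the limiting variance. An orthogonal projection reduces the problem to the ordinary Ornstein-Uhlenbeck process.

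\section{Introduction}

Huebner et al.\ (1993) and Huebner and Rozovskii (1995) showed that the drift parameter of a parabolic equation with white noise can be estimated consistently on a fixed interval $[0,T]$ by observing more and more Fourier coefficients of the solution. Each coefficient is an Ornstein-Uhlenbeck process. The main task is to find the size of its observed information $V$ when its rate of mean reversion $\mu$ is large. Cialenco et al.\ (2009) did this for fractional Brownian motion (fBm). They obtained the mean and the variance of $V$ by differentiating a Laplace transform which Kleptsyna and Le Breton (2002) had expressed through Bessel functions.

A mixed fractional Brownian motion (mfBm) is the sum of a Wiener process and an independent fBm (cf.\ Cheridito (2001)). Cai et al.\ (2016) constructed the likelihood for processes driven by a mfBm, in terms of a kernel with no known closed form. Chigansky and Kleptsyna (2019) found the behaviour of $V$ as $T\to\infty$ with $\mu$ fixed, by means of a matrix Riccati equation and the spectral asymptotics of fractional noise. Cai and Zhang (2025) studied the same regime for $H>\frac34$ through a Hilbert boundary value problem.

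Prakasa Rao (2021, Theorem 4.2) stated that the maximum likelihood estimator (MLE) for a parabolic equation driven by an infinite dimensional mfBm is strongly consistent and asymptotically normal. The argument there rests on the relation $\mu E(V)\to T/2$ as $\mu\to\infty$, for which it refers to Chigansky and Kleptsyna (2019). Since a mfBm is not self-similar, their limit in $T$ does not turn into this limit in $\mu$ by rescaling. The limiting distribution is derived there only under an additional norming hypothesis, and an estimate for the variance of $V$ is left open.

We give a complete proof of both assertions. The main step is Lemma 2.2, which identifies $\sqrt V$ as the length of an orthogonal projection and so compares it, path by path, with an ordinary $L_2$ norm. No Laplace transform, spectral asymptotics or variance estimate for $V$ is needed. Apart from textbook facts, we use only the representation of the noise due to Cai et al.\ (2016), on which the definition of the estimator already rests.

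\section{Properties of an Ornstein-Uhlenbeck process driven by a mfBm}

Fix $T>0$ and $H\in(\frac12,1)$. Let $W$ be a standard Wiener process, let $W^H$ be an independent fBm with $E(W^H_t)^2=t^{2H}$, and put $\tilde W^H=W+W^H$. Write $k(t)=H(2H-1)|t|^{2H-2}$. This function is positive and integrable on $[-T,T]$. For a non-random $f\in C[0,T]$, the Wiener integrals $\int_0^Tf\,dW$ and $\int_0^Tf\,dW^H$ have the variances
\begin{equation}\label{norms}
\|f\|^2=\int_0^Tf^2(t)\,dt,\qquad \|f\|_H^2=\int_0^T\!\!\int_0^Tf(s)f(t)k(t-s)\,ds\,dt
\end{equation}
respectively (cf.\ Mishura (2008)). The following result concerns the noise alone.

\head{Theorem 2.1 (Cai et al.\ (2016), Theorem 2.4 and Remark 2.5):}
{\it Let $g(\cdot,t)$ be the unique continuous solution of
\[
g(s,t)+\int_0^tg(r,t)k(s-r)\,dr=1,\qquad 0\le s\le t\le T.
\]
Then $M_t=\int_0^tg(s,t)\,d\tilde W^H_s$ is a continuous Gaussian martingale for the natural filtration of $\tilde W^H$, with strictly increasing quadratic variation $w(t)=\int_0^tg(s,t)\,ds$. Moreover $\tilde W^H_t=\int_0^t\hat g(s,t)\,dM_s$ for a non-random kernel $\hat g$.}

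\medskip
Thus $\{\tilde W^H_t,t\le T\}$ and $\{M_t,t\le T\}$ have the same closed linear span in $L_2(P)$, namely
\[
{\cal G}=\Big\{\int_0^Tq\,dM:\ q\mbox{ non-random},\ \|q\|_w^2:=\int_0^Tq^2\,dw<\infty\Big\}.
\]
A drift $f$ enters the likelihood through the linear transformation
\begin{equation}\label{Q}
(Qf)(t)=\frac{d}{dw(t)}\int_0^tg(s,t)f(s)\,ds .
\end{equation}

\head{Lemma 2.2:} {\it For every $f\in C[0,T]$, the Radon-Nikodym derivative \eqref{Q} exists and}
\begin{equation}\label{key}
\|f\|-\|f\|_H\ \le\ \|Qf\|_w\ \le\ \|f\| .
\end{equation}

\head{Proof:} Let $\xi=\int_0^Tf\,dW$, and let $\hat\xi=\int_0^Tq\,dM$ be its orthogonal projection on ${\cal G}$. Since $M_t\in{\cal G}$ and $W$ is independent of $W^H$,
\[
\int_0^tq\,dw=E(\hat\xi M_t)=E(\xi M_t)=\int_0^tg(s,t)f(s)\,ds,\qquad 0\le t\le T.
\]
Hence $Qf$ exists and equals $q$. The lengths of $\xi$ and $\hat\xi$ in $L_2(P)$ are therefore $\|f\|$ and $\|Qf\|_w$. A projection does not increase length, which gives the upper bound. The point $\int_0^Tf\,d\tilde W^H$ of ${\cal G}$ lies at distance $\|f\|_H$ from $\xi$, and $\hat\xi$ is at least as close to $\xi$. The triangle inequality gives the lower bound. \hfill$\Box$

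\head{Remarks:} For $f\equiv1$, the formula for $\hat\xi$ is the filtering identity $M_T=E(W_T\mid\tilde W^H_s,s\le T)$ from which Cai et al.\ (2016) start. The upper bound is an instance of the comparison of norms for a sum of reproducing kernels (cf.\ Aronszajn (1950)). Since \eqref{key} holds for every continuous function, it can be applied to each sample path of a continuous process.

\head{Lemma 2.3:} {\it For $\mu>0$, let $du(t)=-\mu u(t)\,dt+d\tilde W^H_t$ with $u(0)=0$. Then}
\[
\varepsilon(\mu):=E\Big|\,\mu\|Qu\|_w^2-\frac T2\,\Big|\to0\quad\mbox{as }\mu\to\infty.
\]

\head{Proof:} We have $u=x+y$, where
\[
x(t)=\int_0^te^{-\mu(t-s)}\,dW_s,\qquad y(t)=\int_0^te^{-\mu(t-s)}\,dW^H_s
\]
have continuous paths. By the linearity of $Q$ and Lemma 2.2,
\begin{equation}\label{compare}
\big|\,\|Qu\|_w-\|x\|\,\big|\le\big|\,\|Qx\|_w-\|x\|\,\big|+\|Qy\|_w\le\|x\|_H+\|y\| .
\end{equation}
The two functions
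\[
E[x(s)x(t)]=\int_0^{s\wedge t}e^{-\mu(s+t-2r)}\,dr\qquad\mbox{and}\qquad\int_{s\vee t}^Te^{-\mu(2r-s-t)}\,dr
\]
lie between $0$ and $e^{-\mu|t-s|}/(2\mu)$. By \eqref{norms} and Fubini's theorem, their integrals against $k(t-s)\,ds\,dt$ over $[0,T]^2$ are $E\|x\|_H^2$ and $E\|y\|^2$ respectively. Hence, by dominated convergence,
\begin{equation}\label{small}
\mu E\|x\|_H^2+\mu E\|y\|^2\le2T\int_0^Tk(r)e^{-\mu r}\,dr\to0 .
\end{equation}
For the ordinary Ornstein-Uhlenbeck process $x$, which is centered and Gaussian,
\begin{align*}
E(\mu\|x\|^2)&=\frac12\int_0^T(1-e^{-2\mu t})\,dt\to\frac T2,\\
{\rm Var}(\mu\|x\|^2)&=2\mu^2\int_0^T\!\!\int_0^T(E[x(s)x(t)])^2\,ds\,dt\le\frac T{2\mu}\to0.
\end{align*}
As $(\sqrt a-\sqrt b)^2\le|a-b|$, it follows that $\sqrt\mu\,\|x\|\to\sqrt{T/2}$ in $L_2(P)$. By \eqref{compare} and \eqref{small}, $\sqrt\mu\,\|Qu\|_w$ has the same limit in $L_2(P)$. Its square therefore tends to $T/2$ in $L_1(P)$. \hfill$\Box$

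\section{Drift estimation for stochastic parabolic equations driven by infinite dimensional mfBm}

Let $\{h_j,j\ge1\}$ be an orthonormal basis of a Hilbert space, and let ${\cal A}_0,{\cal A}_1$ be linear operators with ${\cal A}_0h_j=\rho_jh_j$ and ${\cal A}_1h_j=\nu_jh_j$. Let $\tilde W_j^H$, $j\ge1$, be independent copies of $\tilde W^H$. The solution of
\begin{equation}
du(t)+({\cal A}_0+\theta{\cal A}_1)u(t)\,dt=\sum_{j\ge1}h_j\,d\tilde W^H_j(t),\qquad u(0)=0,\quad 0\le t\le T,
\end{equation}
is by definition the series $\sum_ju_j(t)h_j$, where
\begin{equation}\label{modes}
du_j(t)=-\mu_ju_j(t)\,dt+d\tilde W^H_j(t),\qquad u_j(0)=0,\qquad\mu_j=\rho_j+\theta\nu_j .
\end{equation}
Prakasa Rao (2021) constructs the solution under a parabolicity condition, which bounds the $\mu_j$ from below, and the condition that $\sum_j(1+|\mu_j|)^{-\gamma}<\infty$ for some $\gamma>0$; see (4.5) and (4.12) there. We use only their consequence that, at the true value $\theta$,
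\begin{equation}\label{par}
\mu_j\to\infty\quad\mbox{as }j\to\infty .
\end{equation}
Let $J$ be the least index such that $\mu_j>0$ for all $j\ge J$, and put
\[
S_N=\sum_{j=J}^N\frac{\nu_j^2}{\mu_j}.
\]

\head{Maximum likelihood estimation:} The data are the paths of $u_1,\dots,u_N$ on $[0,T]$. Put
\[
M_j(t)=\int_0^tg(s,t)\,d\tilde W^H_j(s),\quad Z_j(t)=\int_0^tg(s,t)\,du_j(s),\quad Q_j=Qu_j,\quad V_j=\|Q_j\|_w^2 .
\]
We take the derivative in \eqref{Q} from the left, so that $Q_j$ is predictable. By Lemma 2.2, $E(V_j)\le E\|u_j\|^2<\infty$. The log-likelihood is
\[
-\sum_{j=1}^N\Big(\mu_j\int_0^TQ_j\,dZ_j+\frac12\mu_j^2V_j\Big)
\]
(cf.\ Cai et al.\ (2016), Corollary 2.9), and its maximizer in $\theta$ is
\begin{equation}\label{mle}
\hat\theta_N=-\frac{\sum_{j=1}^N\nu_j\int_0^TQ_j\,(dZ_j+\rho_jQ_j\,dw)}{\sum_{j=1}^N\nu_j^2V_j}.
\end{equation}
We set $\hat\theta_N=0$ if the denominator vanishes. The proof below shows that, almost surely, this happens for only finitely many $N$.

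\head{Theorem 3.1:} {\it Let $\frac12<H<1$. Suppose that \eqref{par} holds and that $\sum_{j\ge J}\nu_j^2/\mu_j=\infty$. Then, as $N\to\infty$,
\begin{equation}\label{cons}
\hat\theta_N\to\theta\quad\mbox{a.s.}
\end{equation}
and}
\begin{equation}\label{clt}
S_N^{1/2}(\hat\theta_N-\theta)\to N(0,2/T)\quad\mbox{\it in law.}
\end{equation}

\head{Proof:} By \eqref{modes} and \eqref{Q}, $dZ_j=-\mu_jQ_j\,dw+dM_j$. Hence, whenever the denominator is positive,
\begin{equation}\label{error}
\hat\theta_N-\theta=-\frac{R_N}{D_N},\qquad R_N=\sum_{j=1}^N\nu_j\int_0^TQ_j\,dM_j,\qquad D_N=\sum_{j=1}^N\nu_j^2V_j .
\end{equation}
Put $s_N=TS_N/2$. Since $S_N\to\infty$, and $\varepsilon(\mu_j)\to0$ by Lemma 2.3,
\begin{equation}\label{avg}
E|D_N-s_N|\le\sum_{j<J}\nu_j^2E(V_j)+\sum_{j=J}^N\frac{\nu_j^2}{\mu_j}\,\varepsilon(\mu_j)=o(s_N).
\end{equation}
Thus $\tau_N:=D_N/s_N\to1$ in probability. In particular $D_N\to\infty$ in probability, and also almost surely because $D_N$ is nondecreasing.

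Now run the stochastic integrals one after another. With $R_0=0$, define
\[
L((N-1)T+t)=R_{N-1}+\nu_N\int_0^tQ_N\,dM_N,\qquad0\le t\le T,\quad N\ge1 .
\]
At time $(N-1)T+t$, take the $\sigma$-algebra generated by $\tilde W^H_1,\dots,\tilde W^H_{N-1}$ on $[0,T]$ and $\tilde W^H_N$ on $[0,t]$, with the usual augmentation. By independence, $L$ is a continuous martingale for this filtration, with $L(0)=0$, $L(NT)=R_N$ and $\langle L\rangle_{NT}=D_N\to\infty$ a.s. The Dambis-Dubins-Schwarz theorem (Karatzas and Shreve (1991), Theorem 3.4.6) states that a continuous local martingale with $L(0)=0$ and $\langle L\rangle_\infty=\infty$ a.s.\ has the form $L(t)=B(\langle L\rangle_t)$ for a standard Wiener process $B$. Therefore, almost surely for all large $N$,
\begin{equation}\label{time}
\hat\theta_N-\theta=-\frac{B(D_N)}{D_N}.
\end{equation}
Since $B(t)/t\to0$ a.s.\ as $t\to\infty$, this proves \eqref{cons}.

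The process $B_N(t)=s_N^{-1/2}B(s_Nt)$ is also a standard Wiener process, and \eqref{time} reads
\[
s_N^{1/2}(\hat\theta_N-\theta)=-\frac{B_N(\tau_N)}{\tau_N}.
\]
For $a>0$ and $0<\delta<1$,
\[
P(|B_N(\tau_N)-B_N(1)|>a)\le P(|\tau_N-1|>\delta)+P\Big(\sup_{|t-1|\le\delta}|B(t)-B(1)|>a\Big).
\]
Letting $N\to\infty$ and then $\delta\to0$, we see that $B_N(\tau_N)-B_N(1)\to0$ in probability. As $B_N(1)$ is standard normal and $\tau_N\to1$ in probability, Slutsky's lemma gives $s_N^{1/2}(\hat\theta_N-\theta)\to N(0,1)$ in law. This is \eqref{clt}. \hfill$\Box$

\head{Remarks:} (i) The time change is a standard way of proving martingale limit theorems; see Altmeyer et al.\ (2022) for a use in estimation for stochastic partial differential equations. The last step is the random index argument of Anscombe (1952).

\medskip
(ii) Theorem 4.2 of Prakasa Rao (2021) is printed with the limit $N(0,1)$. By \eqref{clt}, this is correct only for $T=2$, unless the factor $T/2$ is put into the norming sum. The condition $\mu_i=0$ in the definition of $J$ there is a misprint for $\mu_i>0$. Relation \eqref{avg} also shows that the norming hypothesis of Theorem 4.3 in that paper holds, with $I_N=S_N^{-1/2}$ and $\eta^2=T/2$.

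\medskip
(iii) Condition \eqref{par} belongs to the setting of that paper but is not repeated in its Theorem 4.2. For completeness we record what happens without it, still assuming $S_N\to\infty$. Two bounds will be used. First, if $\mu_j>0$, then $E(V_j)\le E\|u_j\|^2\le T(T+T^{2H})$. Secondly, $\|f\|_H^2\le\kappa\|f\|^2$ with $\kappa=2\int_0^Tk(r)\,dr$, so that, in the notation of the proof of Lemma 2.2,
\[
\|f\|^2=E\Big(\xi\int_0^Tf\,d\tilde W^H\Big)=E\Big(\hat\xi\int_0^Tf\,d\tilde W^H\Big)\le\sqrt{1+\kappa}\;\|Qf\|_w\|f\| .
\]
Hence $V_j\ge\|u_j\|^2/(1+\kappa)>0$ a.s.

{\it Strong consistency still holds if $\inf_{j\ge J}\mu_j>0$.} It is enough to check that $D_N\to\infty$ a.s. Let $A_b=\{j\ge J:\mu_j\le b\}$. If $\sum_{j\in A_b}\nu_j^2<\infty$ for every $b$, then the indices in $A_b$ contribute $O(1)$ to the last sum in \eqref{avg}, and the others at most $S_N\sup_{\mu>b}\varepsilon(\mu)$. So \eqref{avg} remains true. Otherwise fix $b$ with $\sum_{j\in A_b}\nu_j^2=\infty$. For $j\in A_b$, equation \eqref{modes} gives $\|\tilde W^H_j\|\le(1+bT)\|u_j\|$, and so $V_j\ge c\|\tilde W^H_j\|^2$ for a constant $c>0$. These lower bounds are positive, independent and identically distributed. The three series theorem gives $D_N\to\infty$ a.s.

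{\it Condition \eqref{par} cannot simply be omitted.} If $\mu_j=\nu_j=1/j$, then $S_N\to\infty$, but $D_N$ increases to a finite limit $D_\infty$ and $R_N$ converges in $L_2(P)$ to a variable with variance $E(D_\infty)>0$. The estimator is then not consistent. If $\nu_j=1$ and $\mu_j=\mu>0$ for all $j$, then the classical limit theorems applied to \eqref{error} show that the limiting variance in \eqref{clt} is $1/(\mu E(V_1))$. This is unbounded as $\mu\to0$, so no fixed constant is correct.

\head{References:}
\begin{description}
\item Altmeyer, R., Tiepner, A. and Wahl, M. (2022) Optimal parameter estimation for linear SPDEs from multiple measurements, arXiv:2211.02496.

\item Anscombe, F.J. (1952) Large-sample theory of sequential estimation, {\it Proc. Cambridge Philos. Soc.}, {\bf 48}, 600-607.

\item Aronszajn, N. (1950) Theory of reproducing kernels, {\it Trans. Amer. Math. Soc.}, {\bf 68}, 337-404.

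\item Cai, C., Chigansky, P. and Kleptsyna, M. (2016) Mixed Gaussian processes: A filtering approach, {\it Ann. Probab.}, {\bf 44}, 3032-3075.

\item Cai, C. and Zhang, C. (2025) LAN property for the drift and Hurst parameters in the mixed fractional O-U process with continuous observations, arXiv:2510.17233.

\item Cheridito, P. (2001) Mixed fractional Brownian motion, {\it Bernoulli}, {\bf 7}, 913-934.

\item Chigansky, P. and Kleptsyna, M. (2019) Statistical analysis of the mixed fractional Ornstein-Uhlenbeck process, {\it Theory Probab. Appl.}, {\bf 63}, 408-425.

\item Cialenco, I., Lototsky, S.V. and Posp\'{\i}\v{s}il, J. (2009) Asymptotic properties of the maximum likelihood estimator for stochastic parabolic equations with additive fractional Brownian motion, {\it Stoch. Dyn.}, {\bf 9}, 169-185.

\item Huebner, M., Khasminskii, R. and Rozovskii, B.L. (1993) Two examples of parameter estimation for stochastic partial differential equations, In {\it Stochastic Processes: A Festschrift in Honour of Gopinath Kallianpur}, Springer, New York, pp. 149-160.

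\item Huebner, M. and Rozovskii, B.L. (1995) On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's, {\it Probab. Theory Related Fields}, {\bf 103}, 143-163.

\item Karatzas, I. and Shreve, S.E. (1991) {\it Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, New York.

\item Kleptsyna, M.L. and Le Breton, A. (2002) Statistical analysis of the fractional Ornstein-Uhlenbeck type process, {\it Stat. Inference Stoch. Process.}, {\bf 5}, 229-248.

\item Mishura, Y. (2008) {\it Stochastic Calculus for Fractional Brownian Motion and Related Processes}, Lecture Notes in Mathematics, Vol. {\bf 1929}, Springer, Berlin.

\item Prakasa Rao, B.L.S. (2021) Parametric estimation for processes driven by infinite dimensional mixed fractional Brownian motion, arXiv:2103.05264.
\end{description}

\end{document}
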